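# How Smooth Must a Smoothly Parameterized System Be? Posterior Concentration under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of Lazy PSRL by Abbasi-Yadkori and Szepesvári assumes that the dynamics are Lipschitz in the unknown parameter. It separately assumes that the posterior variance, weighted by the design matrix, stays bounded. We ask whether the second assumption follows from the first when the parameter is identifiable and the prior is log-concave. It does not. In a six-state system with a uniform prior, feedback can make the weighted variance grow like $\log T$ and leave the posterior inconsistent, although every direction is excited without bound. Slightly more smoothness removes the problem. If the derivative of the log-likelihood is Hölder continuous on the length scale $1/\Lambda$, the worst-case weighted variance in dimension $D\ge2$ is $\Theta(D\log\min\{\Lambda,T/D\})$. The upper bound holds for every policy and needs no concavity of the log-likelihood. It also yields a Bernstein–von Mises theorem for adaptively collected data, assuming only that the smallest eigenvalue of the design matrix diverges.

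## 1 Introduction

This paper concerns the rate at which a Bayesian controller learns the system that it controls. The question arises in the analysis of posterior sampling, where the controller plans for a random draw from the posterior and pays for the distance between that draw and the truth.

Abbasi-Yadkori and Szepesvári (2014) handle this distance with two assumptions. Their Assumption A1 (smoothly parameterized dynamics) makes the next state Lipschitz in the parameter, in a seminorm given by a matrix $M(x,a)$. Their Assumption A2 (concentrating posterior) bounds, uniformly in time, the posterior variance weighted by the sum of these matrices along the trajectory. They verify A2 for Dirichlet and Gaussian conjugate families. A variant is assumed again by Theocharous et al. (2018).

We ask whether A2 has to be assumed at all. Suppose that $M$ does not overstate the information in a transition, and that the prior is spread out, say uniform on a convex set. Can feedback still prevent the posterior from concentrating?

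When the log-likelihood is strongly concave in the seminorm $M$, the inequality of Brascamp and Lieb (1976) says that it cannot. Without concavity, the usual tools are confidence sets (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2014). These give bounds of order $D\log T$ after $T$ steps in dimension $D$, which is not enough for A2. Khamaru et al. (2021) and Lattimore (2023) show that the logarithm is necessary in the worst case over parameters. Their models are linear and Gaussian, however, so their lower bounds disappear under a uniform prior.

Consistency of Bayes estimates under feedback is classical for Gaussian noise (Sternby, 1977; Kumar, 1990), and Hu (1996) treats discrete priors and log-concave noise. Du et al. (2025) prove Bernstein–von Mises theorems for exponential-family bandits and for linear Gaussian models. Their general linear result uses the condition $\log\lambda_{\max}=o(\lambda_{\min})$ of Lai and Wei (1982), and they leave general parametric models open.

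Our main result shows that the answer depends on how smooth the parameterization is. If the derivative of the log-likelihood is Hölder continuous on the scale $1/\Lambda$, the best constant in A2 up to time $T$ is of order $D\log\min\{\Lambda,T/D\}$. Hence A2 holds under every policy for every fixed Hölder-smooth system, including linear systems with bounded features and Cauchy or Laplace noise. It can fail when the derivative is only continuous. Under a Lipschitz condition like A1, even consistency can fail.

The upper bound combines two ideas. One is the dilation argument that compares the maximum of a log-concave density with its typical value (see Fradelizi, 1997; Bobkov and Madiman, 2011). The other is chaining with a quadratic offset (Rakhlin and Sridharan, 2014), used here with a different exponential weight at each scale.

The lower bound uses actions under which two hypotheses make the same prediction, as in the incomplete learning of McLennan (1984). In our example these actions nevertheless distinguish every pair of parameters. That pairwise singular laws need not be jointly identifiable goes back to Blackwell (1980).

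## 2 Problem Setting

Let $\mathcal S\subset\mathbb R^D$ be compact and convex with nonempty interior, and let $\theta_*$ be drawn from a prior $P_0$ on $\mathcal S$. At time $t$ the controller sees $x_t$ and chooses $a_t$ by an arbitrary history-dependent randomized rule. The next state has a positive density $p(\cdot\mid x_t,a_t,\theta_*)$ with respect to a reference measure. The initial state and the controller's randomization are independent of $\theta_*$, and all maps are measurable.

Each pair $(x,a)$ has a known positive semidefinite matrix $M=M(x,a)$, and $\|v\|_M^2=v^\top Mv$. Suppressing $(x,a)$, write $\psi(y,\theta)=\log p(y\mid x,a,\theta)$. Let $\mathbb E_\theta$ denote expectation over $y$ under $\theta$, and let $\mathrm{KL}(\theta,\theta')$ be the relative entropy between the two transition laws. The following conditions are required for all $(x,a)$.

**Assumption B1 (Bounded Features).** $\|\theta-\theta'\|_M\le1$ for all $\theta,\theta'\in\mathcal S$.

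**Assumption B2 (Two-Sided Lipschitz Dynamics).** There are constants $b\ge1$ and $\kappa\in(0,1]$, and a function $G=G(y;x,a)\ge0$, such that for all $\theta,\theta'\in\mathcal S$,
$$|\psi(y,\theta)-\psi(y,\theta')|\le G\|\theta-\theta'\|_M,\qquad \mathbb E_\theta e^{G/b}\le2,\qquad \mathrm{KL}(\theta,\theta')\ge\kappa\|\theta-\theta'\|_M^2 .$$

The first two inequalities are a likelihood version of A1. The third says that $M$ measures real information. Without it, A2 could be violated by making the dynamics ignore the parameter.

**Assumption B3 (Modulus of Smoothness).** There are a nondecreasing function $\omega\ge0$ and a score $g(y,\theta)\in\mathbb R^D$ such that, whenever $\theta,\theta+v\in\mathcal S$ and $r=\|v\|_M$,
$$\mathbb E_\theta\Big[\big(\psi(y,\theta+v)-\psi(y,\theta)-g(y,\theta)^\top v\big)^2\Big]\le\omega(r)^2r^2 .$$

Under B2 this always holds with $g=0$ and $\omega\equiv2b$. We call the system *Hölder-smooth* if $\omega(r)=(\Lambda r)^\gamma$ for some $\Lambda\ge1$ and $\gamma\in(0,1]$.

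Let $\mathcal F_T$ be the history after $T$ transitions and $P_T$ the corresponding posterior. Put
$$M_t=M(x_t,a_t),\qquad W_T=\sum_{t=1}^TM_t,\qquad \psi_t(\theta)=\log p(x_{t+1}\mid x_t,a_t,\theta),\qquad L_T=\sum_{t=1}^T\psi_t .$$
The object of study is the *variance term*
$$\mathcal V_T=\inf_{\hat\theta}\ \mathbb E\|\hat\theta-\theta_*\|_{W_T}^2,$$
where the infimum is over $\mathcal F_T$-measurable estimators. Unless stated otherwise, probabilities include the draw of $\theta_*$.

Assumption A2 amounts to $\sup_T\mathcal V_T<\infty$. Its original form also includes a fixed regularizer and a posterior sample. The regularizer adds a bounded amount, and the sample has the same joint law with the data as $\theta_*$.

Throughout, $c$ and $C$ are positive constants that depend only on $b$ and $\kappa$ and may change from line to line.

## 3 The Balancing Policy

We first describe the system and the policy behind our main lower bounds. The parameter is $\theta=(s,z)\in[-1,1]^2$, with the uniform prior. Fix $\rho\in[0,1]$. An action is a triple $(m,\epsilon,\zeta)$ with
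$$m\in[-2,2],\qquad \epsilon\in\{0\}\cup[\rho,1],\qquad \zeta\in\mathbb C,\quad|\zeta|\le\tfrac12 .$$
Define
$$u(\theta)=(u_1,u_2)=(z-ms,\ \epsilon s),\qquad \|v\|_M^2=\tfrac1{40}|u(v)|^2,$$
$$f(\theta)=\big(u_1,\ u_2(e^{iu_1/\epsilon}-\zeta)\big)\in\mathbb R\times\mathbb C=\mathbb R^3 .$$
The complex component is taken to be zero when $\epsilon=0$. The next state takes the values $1,\dots,6$ with the six probabilities
$$\tfrac16\big(1\pm\tfrac1{100}f_k(\theta)\big),\qquad k=1,2,3 .$$
We call this the *helix system*.

Let $E_+=\{s\ge\frac12\}$ and $E_-=\{s\le-\frac12\}$. For a function $\phi$ of the parameter, write
$$\Delta_t\phi=\int\phi\,dP_{t-1}(\cdot\mid E_+)-\int\phi\,dP_{t-1}(\cdot\mid E_-).$$
Since $\Delta_ts\ge1$ and $|\Delta_tz|\le2$, the following policy is well defined.

> **For** $t=1,2,\dots$
>
> 1. Set $m\leftarrow\Delta_tz/\Delta_ts$ and $\epsilon_t\leftarrow1/(32\sqrt t)$.
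> 2. Set $\zeta\leftarrow\Delta_t\big(s\,e^{i(z-ms)/\epsilon_t}\big)/\Delta_ts$.
> 3. **If** $|\zeta|\le\frac12$ and $\epsilon_t\ge\rho$, play $(m,\epsilon_t,\zeta)$ and call the round *active*.
> 4. **Else** play $(m,0,0)$.
> 5. Observe the next state and update the posterior.

*Figure 1: The balancing policy.*

An active round is sensitive to $s$, but the signal rotates with $z$ on a scale finer than the current uncertainty about $z$. Averaging over the posterior removes most of the signal, and $\zeta$ cancels the rest.

## 4 Results for Hölder-Smooth Parameterizations

Let $\nu$ be an upper semicontinuous log-concave density on $\mathcal S$. Let $\hat\theta_T$ maximize $\nu e^{L_T}$, and set
$$\Gamma_T=\log\frac{\nu(\hat\theta_T)e^{L_T(\hat\theta_T)}}{\nu(\theta_*)e^{L_T(\theta_*)}}\ge0,\qquad \Omega_T=1+\int_{\min\{1,D/T\}}^1\min\{1,\omega(r)^2\}\,\frac{dr}r .$$
For uniform $\nu$, the estimator $\hat\theta_T$ is the maximum likelihood estimator.

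**Theorem 1.** *Assume B1–B3. If $P_0=\nu$, then for every policy and every $T$,*
$$\mathbb E\exp\Big(c\big(\Gamma_T+\|\hat\theta_T-\theta_*\|_{W_T}^2\big)\Big)\le e^{CD\Omega_T}.$$
*For an arbitrary prior,*
$$\mathcal V_T\le\mathbb E\Big[\Gamma_T+\|\hat\theta_T-\theta_*\|_{W_T}^2\Big]\le C\big(D\Omega_T+\mathrm{KL}(P_0\|\nu)\big).$$

In particular, A2 holds under every policy if the prior has a bounded density and
$$\int_0^1\omega(r)^2\,\frac{dr}r<\infty. \tag{1}$$

The theorem also covers stopping times bounded by $T$. Indeed, B1–B3 are preserved if we add a *null action*, with $M=0$ and a transition law that does not depend on $\theta$, to be played after stopping.

The next result shows that Theorem 1 is sharp on the Hölder scale. Let $\mathcal V^*$ be the supremum of $\mathcal V_T$ over all policies, all log-concave priors, and all $D$-dimensional systems satisfying B1–B3 with $\omega(r)=(\Lambda r)^\gamma$. The value $\Lambda=\infty$ means that B3 is dropped.

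**Theorem 2.** *There are absolute constants $\kappa_0>0$ and $N_0$ such that the following holds. If $b\ge1$, $\kappa\le\kappa_0$, $D\ge2$ and $N=\min\{\Lambda,T/D\}\ge N_0$, then*
$$cD\log N\le\mathcal V^*\le CD\big(\log N+1/\gamma\big).$$
*The lower bound is attained with six states and the uniform prior on a cube.*

Under (1) we can also identify the limiting shape of the posterior. Let $I_t(\theta)=\mathbb E_\theta[gg^\top]$ be the Fisher information at $(x_t,a_t)$, and let $\mathcal I_T(\theta)=\sum_{t\le T}I_t(\theta)$.

**Theorem 3.** *Assume B1–B3 and (1). Let $P_0$ have a continuous positive density on $\mathcal S$, and let $\hat\theta_T$ be the maximum likelihood estimator. The policy is arbitrary and may depend on $T$. If $\lambda_{\min}(W_T)\to\infty$ in probability, then*
$$\big\|P_T-\mathcal N\big(\hat\theta_T,\mathcal I_T(\theta_*)^{-1}\big)\big\|_{\rm TV}\to0\quad\text{in probability},$$
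*and $2\big(L_T(\hat\theta_T)-L_T(\theta_*)\big)$ converges in distribution to $\chi^2_D$.*

No relation between the largest and smallest eigenvalues is needed, and the design need not stabilize. Likelihood-ratio confidence regions therefore have asymptotically exact coverage on average over the prior. This averaging is part of the statement, whereas the theorems of Du et al. (2025) concern a fixed parameter.

## 5 Rougher Parameterizations

Neither Lipschitz continuity nor continuous differentiability can replace (1).

**Theorem 4.**

*(i) The helix system with $\rho=0$ satisfies B1, B2 and Assumption A1 of Abbasi-Yadkori and Szepesvári (2014). Under the balancing policy, $\mathcal V_T\ge c\log T$ for all $T$. Moreover, with probability at least $1/8$, $\lambda_{\min}(W_T)\to\infty$ while $P_T(E_+)$ and $P_T(E_-)$ converge to the same positive limit.*

*(ii) There is a system with $D=1$, Gaussian noise and a uniform prior that satisfies B1–B3 with $\omega(r)\to0$ as $r\to0$, and for which $\mathcal V_T$ is unbounded over horizons and policies.*

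In (i), every individual action gives a real-analytic family of transition laws. The failure comes from the lack of a smoothness bound that is uniform over actions.

We do not determine the exact borderline among moduli that tend to zero but violate (1).

## 6 Illustration

### 6.1 Linearly Parameterized Problems with Non-Gaussian Noise

Consider
$$x_{t+1}=\Theta_*^\top\varphi(x_t,a_t)+w_{t+1}.$$
Here $\varphi$ is bounded, $\Theta_*$ lies in a convex body of matrices, and the noise is i.i.d. with density $e^{-U}$.

**Corollary 5.** *Suppose either that $U$ has a bounded Hessian and $|\nabla U(w)|$ has a finite exponential moment, or that the noise has independent Laplace coordinates. Then A2 holds for every prior with a bounded density, with a constant that does not depend on the policy.*

The first case includes logistic, Student and Cauchy noise, and finite Gaussian location mixtures. The noise need not have a mean, and the posterior may have many modes.

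### 6.2 Regret without the Concentration Assumption

Suppose that the loss $\ell$ is bounded. Suppose also that, for each $\theta$, the average cost optimality equation
$$J(\theta)+h(x,\theta)=\min_a\Big\{\ell(x,a)+\int h(y,\theta)\,p(dy\mid x,a,\theta)\Big\}$$
has a solution with $0\le h\le H$.

Osband and Van Roy (2016) found a gap in the treatment of random phase lengths in the analysis of Lazy PSRL. We therefore use phases of fixed length
$$n=\Big\lceil\sqrt{T/(D\log(1+T))}\Big\rceil .$$
Each phase begins with a posterior draw. At time $t$, the controller plays an action within $\sigma_t$ of the minimum above for that draw.

**Corollary 6.** *Under B1–B3 and a log-concave prior,*
$$\mathbb E\sum_{t=1}^T\big(\ell(x_t,a_t)-J(\theta_*)\big)\le CHD\sqrt{\Omega_T\,T\log(1+T)}+\sum_{t=1}^T\mathbb E\sigma_t .$$

For a Hölder-smooth system, $\Omega_T$ is bounded. This saves a factor $\sqrt{\log T}$ over the same argument run with confidence sets.

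## A Some Useful Lemmas

We use repeatedly that $\mathbb Ee^{G/b}\le2$ implies $\mathbb EG\le b$ and $\mathbb EG^2\le2b^2$.

**Lemma 7.** *Assume B2 and B3. Let $\theta,\theta+v\in\mathcal S$ and $r=\|v\|_M$.*

*(i) The two transition laws are within $br$ in total variation. If $r\le1/(2b)$, then $\mathrm{KL}(\theta,\theta+v)\le3b^2r^2$.*

*(ii) Suppose that $\omega(0+)=0$ and that $\theta$ is an interior point. Let $I=\mathbb E_\theta[gg^\top]$. Then $|g^\top w|\le G\|w\|_M$ for all $w$ almost surely, $\mathbb E_\theta g=0$, and $2\kappa M\preceq I\preceq2b^2M$. Moreover, for $r\le1/(2b)$,*
$$\big|\mathrm{KL}(\theta,\theta+v)-\tfrac12v^\top Iv\big|\le C(\omega(r)+r)r^2 .$$

*Proof.* Let $X=\psi(y,\theta+v)-\psi(y,\theta)$, so that $|X|\le Gr$ and $\mathbb E_\theta e^X=1$. The total variation distance equals $\mathbb E_\theta(1-e^X)_+\le\mathbb E_\theta|X|\le br$. For $r\le1/(2b)$, the inequality $x^2\le3e^{x/2}$ for $x\ge0$ gives
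$$\mathrm{KL}(\theta,\theta+v)=\mathbb E_\theta[e^X-1-X]\le\tfrac12r^2\,\mathbb E_\theta[G^2e^{G/(2b)}]\le3b^2r^2 .$$

For (ii), B3 shows that $(\psi(y,\theta+sw)-\psi(y,\theta))/s\to g^\top w$ in $L^2$ as $s\downarrow0$. These quotients are bounded by $G\|w\|_M$, and their means tend to zero by (i). Applying this to a countable dense set of $w$ proves the first two claims and $I\preceq2b^2M$.

Taylor's formula gives $\mathrm{KL}(\theta,\theta+v)=\frac12\mathbb E_\theta X^2+O(r^3)$. By B3 and Cauchy–Schwarz, $|\mathbb E_\theta X^2-v^\top Iv|\le C\omega(r)r^2$. This proves the expansion. Combining it with B2 and letting $v\to0$ along a ray gives $I\succeq2\kappa M$. ∎

The next lemma is the main estimate. A single net would cost $D\log T$. Instead, each round is charged only at the scale at which it sees $v$.

**Lemma 8.** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^D$, let $k\ge0$ be an integer, and let $0\in K\subset\{\|v\|_*\le2^{-k}\}$. On a filtered space, let $|\cdot|_t\le\|\cdot\|_*$ be predictable seminorms, and let $X_t:K\to\mathbb R$ and $G_t\ge0$ be adapted. Write $\mathbb E_t$ for conditional expectation given the past. Suppose that for all $v,v'\in K$:*

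*(a) $X_t(0)=0$, $\ |X_t(v)-X_t(v')|\le G_t|v-v'|_t$, and $\mathbb E_te^{G_t/b}\le2$;*

*(b) $\mathbb E_tX_t(v)\le-\kappa|v|_t^2$;*

*(c) $\mathbb E_tX_t(v)^2\le\omega(|v|_t)^2|v|_t^2$, with $\omega$ nondecreasing.*

*Put $r_j=2^{-j}$ and $w_j=\max\big\{\min\{1,\omega(3r_j)^2\},\sqrt{r_j}\big\}$. Then $Z=\sup_{v\in K}\sum_{t\le T}X_t(v)$ satisfies, for every integer $J\ge k$,*
$$\log\mathbb Ee^{cZ}\le CD\Big(kw_{k+1}+\sum_{j=k+1}^Jw_j\Big)+CT2^{-J}.$$

*Proof.* **Assigning a level to each round.** Let $\eta=\kappa/(4b)$. For $k\le j\le J$, choose an $\eta r_j^2$-net $\mathcal N_j\subset K$ in the norm $\|\cdot\|_*$, with $|\mathcal N_j|\le(3\cdot4^j/\eta)^D$.

Given $v\in K$, let $v_J$ be the point of $\mathcal N_J$ nearest to $v$. Recursively, let $v_j$ be the point of $\mathcal N_j$ nearest to $v_{j+1}$, breaking ties by a fixed rule. Then $\|v-v_j\|_*\le2\eta r_j^2$, and $v_i$ determines $v_j$ for all $j\le i$.

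The *level* of round $t$ is the least $j\in\{k+1,\dots,J\}$ with $|v_j|_t>r_j$, if there is one. It is predictable. At level $j$ we have $|v_{j-1}|_t\le2r_j$ and $\|v_j-v_{j-1}\|_*\le r_j$, so
$$r_j<|v_j|_t\le3r_j .$$

**One round.** For a round of level $j$, condition (a) gives
$$X_t(v)\le Y_t:=X_t(v_j)+2\eta r_j^2G_t .$$
By (a)–(c),
$$\mathbb E_tY_t\le-\tfrac\kappa2r_j^2,\qquad |Y_t|\le4r_jG_t,\qquad \mathbb E_tY_t^2\le Cw_jr_j^2 .$$
The last bound uses (c) when $\omega(3r_j)\le1$, and the bound on $|Y_t|$ otherwise.

Let $\lambda_j=c_0/w_j$ with $c_0\le1/(8b)$. Since $r_j\le w_j^2\le1$, we have $\lambda_jr_j\le c_0$ and $\lambda_j^2r_j\le c_0^2$. The inequality $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ now gives
$$\mathbb E_te^{\lambda_jY_t}\le1+\lambda_jr_j^2\Big(-\frac\kappa2+Cc_0+Cc_0^2\Big)\le1 \tag{2}$$
if $c_0$ is small enough.

**Summing over levels.** For $k<i\le J$, let $U_i$ be the sum of $\lambda_{\mathrm{level}(t)}Y_t$ over the rounds of level at most $i$. It depends on $v$ only through $v_i$. For each fixed value of $v_i$, (2) gives $\mathbb Ee^{U_i}\le1$. Hence the maximum $U_i^*$ over $v_i\in\mathcal N_i$ satisfies
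$$\mathbb Ee^{U_i^*}\le|\mathcal N_i|\le e^{CDi}.$$

Put $p_i=w_i-w_{i+1}\ge0$ for $i<J$, and $p_J=w_J$. Then $\sum_{i\ge j}p_i=w_j\le1$, and therefore
$$c_0\sum_{t\text{ with a level}}Y_t=\sum_ip_iU_i\le\sum_ip_iU_i^* .$$
By Hölder's inequality and summation by parts,
$$\log\mathbb E\exp\Big(\sum_ip_iU_i^*\Big)\le CD\sum_i ip_i\le CD\Big(kw_{k+1}+\sum_{j=k+1}^Jw_j\Big).$$

A round without a level has $|v|_t\le2r_J$, so $X_t(v)\le2r_JG_t$. By (a) and Jensen's inequality,
$$\log\mathbb E\exp\Big(2c_0r_J\sum_{t\le T}G_t\Big)\le CTr_J .$$
Cauchy–Schwarz combines the last two bounds and proves the lemma with $c=c_0/2$. ∎

## B Proofs

From now on, $\|\cdot\|_*$ is the norm with unit ball $\mathcal S-\mathcal S$, and $|v|_t=\|v\|_{M_t}$. By B1, $|v|_t\le\|v\|_*$. We apply Lemma 8 conditionally on $\theta_*$, with the action $a_t$ included in the past of round $t$.

### Proof of Theorem 1

First let $P_0=\nu$. Set $\alpha=\kappa/(12b^2)$. For $v\in K=\mathcal S-\theta_*$, define
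$$X_t(v)=\psi_t(\theta_*+v)-\psi_t(\theta_*)-\frac{\psi_t(\theta_*+\alpha v)-\psi_t(\theta_*)}\alpha+\frac\kappa4|v|_t^2 .$$

**Approximate concavity.** We check the conditions of Lemma 8, writing $r=|v|_t\le1$.

- The function $X_t$ vanishes at zero and is $(2G_t+1)$-Lipschitz, where $G_t=G(x_{t+1};x_t,a_t)$. Thus (a) holds with $4b$ in place of $b$.
- By B2 and Lemma 7(i), $\mathbb E_tX_t(v)\le(-\kappa+3b^2\alpha+\kappa/4)r^2=-\kappa r^2/2$.
- The score terms cancel in $X_t$, so B3 gives (c) with the modulus $2\omega(r)+r$.

Take $k=0$ and $J=\max\{0,\lceil\log_2(T/D)\rceil\}$. By monotonicity of $\omega$, comparison with an integral gives $\sum_{j=1}^Jw_j\le C\Omega_T$. Hence
$$\mathbb Ee^{cZ}\le e^{CD\Omega_T}. \tag{3}$$

By the definition of $Z$, simultaneously for all $v\in K$,
$$L_T(\theta_*+\alpha v)-L_T(\theta_*)\ge\alpha\Big(L_T(\theta_*+v)-L_T(\theta_*)+\frac\kappa4\|v\|_{W_T}^2-Z\Big).$$
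Let $\pi\propto\nu e^{L_T}$ be the posterior density, extended by zero outside $\mathcal S$. Choose $v=\hat\theta_T-\theta_*$ and add the concavity inequality for $\log\nu$. This yields
$$\log\frac{\pi((1-\alpha)\theta_*+\alpha\hat\theta_T)}{\pi(\theta_*)}\ge\alpha\Big(\Gamma_T+\frac\kappa4\|\hat\theta_T-\theta_*\|_{W_T}^2-Z\Big). \tag{4}$$

**Dilation.** Given $\mathcal F_T$, the point $\hat\theta_T$ is fixed and $\theta_*$ has density $\pi$. Therefore
$$\mathbb E\left[\frac{\pi((1-\alpha)\theta_*+\alpha\hat\theta_T)}{\pi(\theta_*)}\,\middle|\,\mathcal F_T\right]\le\int_{\mathbb R^D}\pi((1-\alpha)\theta+\alpha\hat\theta_T)\,d\theta=(1-\alpha)^{-D}.$$
So the exponential of the right side of (4) has mean at most $2^D$. Combining this with (3), by Cauchy–Schwarz and Jensen's inequality, proves the first claim.

**General priors.** Fix the policy. The law of the data given $\theta_*$ does not depend on the prior, so the joint laws under $P_0$ and $\nu$ have relative entropy $\mathrm{KL}(P_0\|\nu)$. The second claim follows from the first and the entropy inequality $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$. ∎

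### Proof of Theorem 2

The upper bound follows from Theorem 1, because $\Omega_T\le1+\log N+1/(2\gamma)$. For the lower bound, we first take $D=2$ and use the helix system.

**Checking the assumptions.** Let $\delta$ denote the difference between values at two parameters. Since $|\delta u_1|\le6$ and $|\delta u_2|\le2$, B1 holds.

For $\epsilon>0$, let $F=u_2(e^{iu_1/\epsilon}-\zeta)$. We have $|u_2|\le\epsilon$ and $\frac12\le|e^{iu_1/\epsilon}-\zeta|\le\frac32$, so
$$\tfrac12|\delta u_2|-|\delta u_1|\le|\delta F|\le\tfrac32|\delta u_2|+|\delta u_1| .$$
It follows that $\frac13|\delta u|\le|\delta f|\le3|\delta u|$. This also holds when $\epsilon=0$.

Since $|f_k|\le3$, the log-probabilities are Lipschitz in $\|\cdot\|_M$ with constant $3\sqrt{40}/97<\frac15$. Pinsker's inequality gives the lower bound in B2 with an absolute constant $\kappa_0$. Thus B2 holds with $b=1$.

If $\rho>0$, the second derivatives of $f$ in $u$ are $O(1/\rho)$. Hence B3 holds with $\omega(r)=\min\{1,C_1r/\rho\}$ for an absolute constant $C_1$. Taking $\rho=C_1/\Lambda$ makes this at most $(\Lambda r)^\gamma$. For $\Lambda=\infty$, take $\rho=0$.

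**The two hypotheses stay balanced.** The choice of $m$ gives $\Delta_tu_1=0$. In an active round, the choice of $\zeta$ gives $\Delta_tF=0$, and in any other round $F=0$.

The transition probabilities are affine in $f$. Hence the predictive law of the next state is the same given $E_+$ as given $E_-$. By Bayes' rule and induction,
$$P_t(E_+)=P_t(E_-)=:q_t\qquad\text{for all }t .$$
The sequence $q_t$ is a martingale with mean $\frac14$.

**Many rounds are active.** Let $\pi_t$ be the posterior density, and put
$$\Upsilon_t=\int_{-1}^1\Big(\pi_t(s,1)+\pi_t(s,-1)+\int_{-1}^1|\partial_z\pi_t(s,z)|\,dz\Big)ds .$$
Integration by parts in $z$ shows that the value of $\zeta$ computed in round $t$ satisfies
$$|\zeta|\le\epsilon_t\Upsilon_{t-1}/q_{t-1}. \tag{5}$$

For every $\theta$ we have $\mathbb E\pi_t(\theta)=\frac14$, so the boundary terms contribute $1$ to $\mathbb E\Upsilon_t$. The remaining term contributes $\mathbb E|\partial_zL_t(\theta_*)|$. This is at most $\sqrt t$, since the scores are martingale differences bounded by one. Thus $\mathbb E\Upsilon_{t-1}\le2\sqrt t$.

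Suppose that $\epsilon_t\ge\rho$. By (5), round $t$ can be inactive only if $q_{t-1}<2\epsilon_t\Upsilon_{t-1}$. Consequently,
$$\mathbb E\big[q_{t-1}\mathbf 1\{t\text{ active}\}\big]\ge\tfrac14-2\epsilon_t\,\mathbb E\Upsilon_{t-1}\ge\tfrac18 . \tag{6}$$

**Bounding the variance term.** Let $Q_T=\sum_{t\le T}\epsilon_t^2\mathbf 1\{t\text{ active}\}$. For $v=(v_s,v_z)$,
$$40\|v\|_{W_T}^2=\sum_{t\le T}(v_z-m_tv_s)^2+Q_Tv_s^2 . \tag{7}$$
Every estimate of $s$ is at distance at least $\frac12$ from one of the intervals $[\frac12,1]$ and $[-1,-\frac12]$. Its posterior mean squared error is therefore at least $q_T/4$. Using (7), the martingale property of $q_t$, and (6),
$$\mathcal V_T\ge\frac{\mathbb E[q_TQ_T]}{160}\ge\frac1{1280}\sum_{t\le T,\ \epsilon_t\ge\rho}\epsilon_t^2\ge c\log\min\{T,(32\rho)^{-2}\}. \tag{8}$$

**Higher dimensions.** Use $d=\lfloor D/2\rfloor$ copies of the system on disjoint pairs of coordinates, and let the action also select a copy. Visit the copies in turn, running the balancing policy on each. The assumptions hold with the same constants.

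The posterior is a product, $W_T$ is block diagonal, and each copy receives at least $\lfloor T/d\rfloor$ rounds. Adding (8) over the copies gives $\mathcal V_T\ge cD\log N$ once $N_0$ is large enough. ∎

### Proof of Theorem 3

Let $\theta'\sim P_T$ be conditionally independent of $\theta_*$ given the data. It has the same joint law with the data as $\theta_*$. Theorem 1 with uniform $\nu$ therefore shows that
$$\|\hat\theta_T-\theta_*\|_{W_T},\qquad\|\theta'-\theta_*\|_{W_T},\qquad L_T(\hat\theta_T)-L_T(\theta_*) \tag{9}$$
are bounded in probability. The point $\theta_*$ is almost surely interior, and (1) implies $\omega(0+)=0$. Thus Lemma 7(ii) applies.

**A uniform quadratic expansion.** Let $g_t$ be the score at $\theta_*$ in round $t$, and put
$$e_t(v)=\psi_t(\theta_*+v)-\psi_t(\theta_*)-g_t^\top v+\tfrac12v^\top I_t(\theta_*)v .$$
Fix $\varepsilon\in(0,1)$, and consider $X_t^\pm(v)=\pm e_t(v)-\varepsilon|v|_t^2$ on
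$$K_k=\{v\in\mathcal S-\theta_*:\|v\|_*\le2^{-k}\}.$$

By Lemma 7(ii), these functions are $(2G_t+C)$-Lipschitz. For all large $k$, their conditional means are at most $-\varepsilon|v|_t^2/2$. By B3, they satisfy (c) with the modulus $\omega(r)+Cr$. Letting $J\to\infty$ in Lemma 8 and using Jensen's inequality, the corresponding suprema $Z_k^\pm\ge0$ satisfy
$$\mathbb EZ_k^\pm\le C_\varepsilon D\Big(kw_{k+1}+\sum_{j>k}w_j\Big).$$
By (1), the sequence $w_j$ is nonincreasing and summable. So the right side tends to zero as $k\to\infty$, uniformly in $T$ and in the policy.

For fixed $R$ and $k$, the ellipsoid $\{\|v\|_{W_T}\le R\}$ lies in $K_k$ with probability tending to one. On that event, throughout the ellipsoid,
$$\Big|\sum_{t\le T}e_t(v)\Big|\le\varepsilon R^2+Z_k^++Z_k^- .$$
Letting $T\to\infty$, then $k\to\infty$, then $\varepsilon\to0$, we see that the supremum of the left side over the ellipsoid is $o_P(1)$.

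Write $\mathcal I=\mathcal I_T(\theta_*)$ and $\xi=\mathcal I^{-1/2}\sum_tg_t$. Since $2\kappa W_T\preceq\mathcal I\preceq2b^2W_T$, we have shown that for every $R$,
$$L_T(\theta_*+\mathcal I^{-1/2}h)-L_T(\theta_*)=\xi^\top h-\tfrac12|h|^2+o_P(1)\quad\text{uniformly on }|h|\le R. \tag{10}$$

**The posterior.** Take $h$ in (10) to be a unit vector in the direction of $\xi$. By (9), this shows that $\xi$ is bounded in probability.

The point $\hat h=\mathcal I^{1/2}(\hat\theta_T-\theta_*)$ is also bounded in probability, and it maximizes the left side of (10). Comparing the values at $\hat h$ and $\xi$ gives
$$\hat h-\xi=o_P(1),\qquad 2\big(L_T(\hat\theta_T)-L_T(\theta_*)\big)=|\hat h|^2+o_P(1). \tag{11}$$

By (10) and the continuity and positivity of the prior density, the posterior density of $h$ on $|h|\le R$ is proportional to $\exp(-\frac12|h-\hat h|^2+o_P(1))$. By (9), both the posterior and $\mathcal N(\hat h,\mathrm{Id})$ give arbitrarily small expected mass to $|h|>R$ when $R$ is large. This proves the convergence in total variation.

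**The likelihood ratio.** The same convergence holds with $\theta'$ in place of $\theta_*$. Hence the two Gaussian approximations are close to each other in total variation. This forces all eigenvalues of $\mathcal I_T(\theta_*)^{-1}\mathcal I_T(\theta')$ to converge to one in probability.

Given the data and $\theta'$, the law of $\theta_*$ is $P_T$. Thus $\|\theta_*-\hat\theta_T\|^2_{\mathcal I_T(\theta')}$ converges in distribution to $\chi_D^2$, and so does $|\hat h|^2$. Now apply (11). ∎

### Proof of Theorem 4

**Part (i).** Assumptions B1 and B2 and the bound on $\mathcal V_T$ were established in the proof of Theorem 2. For A1, generate the next state in $\{1,\dots,6\}$ by applying its quantile function to a uniform variable. Under this coupling, $\mathbb E|y-y'|$ is at most five times the total variation distance. Since $G<\frac15$, this is at most $\|\theta-\theta'\|_M$.

Let $\bar Q_T=\sum_{t\le T}\epsilon_t^2$, which diverges. By (6),
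$$\mathbb E\big[\mathbf 1\{\theta_*\in E_+\}\,Q_T/\bar Q_T\big]\ge\tfrac18 .$$
Since $Q_T/\bar Q_T\le1$, the reverse Fatou lemma shows that, with probability at least $\frac18$, both $\theta_*\in E_+$ and $Q_T\to\infty$.

For a unit vector $v$, either $|v_s|\ge\frac14$, or $|v_z-m_tv_s|\ge\frac14$ for every $t$. As $Q_T\le T$, (7) gives $\lambda_{\min}(W_T)\ge Q_T/640$.

Finally, $q_T$ converges to $\mathbb P(\theta_*\in E_+\mid\mathcal F_\infty)$, which is almost surely positive on $\{\theta_*\in E_+\}$.

**Part (ii).** Let $\mathcal S=[0,1]$ and $R_j=\max\{1,(\log j)^{1/5}\}$. Choose integers $n_j$ with
$$\sqrt{n_j}\ge j^2R_j(1+n_1+\dots+n_{j-1}).$$
Besides the null action, there is an action $j$ for each $j\ge1$. It has $M=1$ and next state
$$\big(\theta,\ n_j^{-1/2}\cos(\sqrt{n_j}\,\theta/R_j)\big)+\mathcal N(0,\mathrm{Id}_2).$$
Assumptions B1 and B2 hold with $\kappa=\frac12$ and $G=O(1+|y|)$. Assumption B3 holds with
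$$\omega(r)=C\Big(r+\sup_jR_j^{-1}\min\{1,r\sqrt{n_j}/R_j\}\Big),$$
which tends to zero because $R_j\to\infty$.

Play action $j$ for a block of $n_j$ rounds, for $j=1,2,\dots$. Consider one block, drop the index $j$, and put $v=\sqrt n\,\theta$. The likelihood of the block is proportional to
$$\exp\big(-\tfrac12(v-Y_1)^2-\tfrac12(\cos(v/R)-Y_2)^2\big),\qquad Y\sim\mathcal N\big((v_*,\cos(v_*/R)),\mathrm{Id}_2\big).$$

Let $v_0$ be an odd multiple of $\pi R$ nearest to $v_*$, and let $\beta=Y_1-v_0$. Call the block *exceptional* if $|\beta|\le1/R$ and $Y_2\ge14R^2$. Given $\theta_*$, these events are independent and have probabilities at least $e^{-CR_j^4}$. The sum of these probabilities diverges, so almost surely infinitely many blocks are exceptional.

The log-posterior before block $j$ has a Lipschitz constant $H_j$ with $\mathbb EH_j\le b\sum_{i<j}n_i$. Thus $\sum_j\mathbb E[H_jR_j/\sqrt{n_j}]<\infty$. Almost surely, for all large $j$, the earlier posterior density therefore changes by a factor of at most two when $v$ moves by at most $11R$. Also, for large $j$, the interval $[v_0-6R,v_0+6R]$ lies in the parameter range $[0,\sqrt n]$.

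In the variable $x=v-v_0$, the block likelihood is proportional, up to a factor in $[e^{-1/2},1]$, to
$$\phi(x)=\exp\big(-\tfrac12(x-\beta)^2-Y_2\cos(x/R)\big).$$
In an exceptional block, take any interval of length $R$, with center $x_0$.

- If $|x_0|\ge5R$, shift it by $2\pi R$ toward zero. This does not decrease $\phi$.
- If $R/2\le|x_0|<5R$, reflect it about zero. This multiplies $\phi$ by $e^{-2x\beta}\ge e^{-11}$.
- If $|x_0|<R/2$, shift it by $\pi R$. The cosine term gains at least $Y_2$, and the quadratic term loses at most $(\pi+2)^2R^2/2<14R^2$.

In each case the map preserves length, moves points by at most $11R$, and keeps the parameter in its range. The image overlaps the original interval in at most one point.

Hence every interval of length $R$ has posterior mass at most $1-c$. At the end of every sufficiently late exceptional block, $W_T\operatorname{Var}(\theta_*\mid\mathcal F_T)$ is therefore at least $cR_j^2$. So this quantity is almost surely unbounded.

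Given $A>0$, switch permanently to the null action when it first exceeds $A$. For this policy, $\liminf_T\mathcal V_T\ge A$. ∎

### Proof of Corollary 5

Let $R>0$ bound $|(\Theta-\Theta')^\top\varphi|$. Vectorize $\Theta$, and define $M$ by $\|\Theta\|_M=|\Theta^\top\varphi|/R$. Then B1 holds.

In the first case, take $G=R\sup_\Theta|\nabla U(y-\Theta^\top\varphi)|$. Under any parameter this is at most $R|\nabla U(w)|+O(1)$, so it has an exponential moment. Taylor's formula gives $\omega(r)=O(r)$.

For Laplace noise, $G$ is constant. The remainder in B3 is $O(r)$ and vanishes outside an event of probability $O(r)$, so $\omega(r)=O(\sqrt r)$.

For the lower bound in B2, let $\chi$ be the unitary Fourier transform of $e^{-U/2}$. Relative entropy dominates squared Hellinger distance. By Plancherel's theorem, the latter equals
$$\int|e^{i\xi^\top u}-1|^2|\chi(\xi)|^2\,d\xi$$
for a shift $u$. Its ratio to $|u|^2$ is continuous and positive for $u\ne0$. By Fatou's lemma and compactness of the sphere, the ratio is also bounded away from zero as $u\to0$. It is therefore bounded below on $0<|u|\le R$.

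Theorem 1 now applies with uniform $\nu$. It bounds the Frobenius-norm version of the variance term, which dominates the spectral norm used in A2. ∎

### Proof of Corollary 6

We follow the regret decomposition of Osband et al. (2013) and Abbasi-Yadkori and Szepesvári (2014). Let $\tilde\theta_t$ be the draw in use at time $t$, and put $\delta_t=\tilde\theta_t-\theta_*$.

Phases start at deterministic times, so $\mathbb EJ(\tilde\theta_t)=\mathbb EJ(\theta_*)$. Apply the optimality equation, use Lemma 7(i) to change the transition law, and telescope within each phase. The regret is then at most
$$H\lceil T/n\rceil+Hb\sum_{t\le T}\mathbb E|\delta_t|_t+\sum_{t\le T}\mathbb E\sigma_t .$$

By John's theorem there is a matrix $V\succ0$ with $\|v\|_*\le\|v\|_V\le\sqrt D\|v\|_*$. In particular, $M_t\preceq V$. Put
$$V_t=V+W_t,\qquad A=D\log(1+T),\qquad \lambda_t=\big\|V_{t-1}^{-1/2}M_tV_{t-1}^{-1/2}\big\|\le1 .$$
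Then $\log(\det V_T/\det V)\le A$. Since $\det V_t\ge(1+\lambda_t)\det V_{t-1}$, we also have $\sum_t\lambda_t\le2A$.

The determinant more than doubles during at most $A/\log2$ phases. These contain at most $\min\{T,nA/\log2\}\le C\sqrt{TA}$ rounds, and in each of them $|\delta_t|_t\le1$.

In any other phase, starting after round $t_0$, we have $V_{t-1}\preceq2V_{t_0}$, and hence
$$|\delta_t|_t^2\le2\lambda_t\|\delta_t\|_{V_{t_0}}^2 .$$
Theorem 1 gives $\mathbb E\|\delta_t\|_{V_{t_0}}^2\le D+4\mathcal V_{t_0}\le CD\Omega_T$. By Cauchy–Schwarz, these phases contribute at most $C\sqrt{TAD\Omega_T}$ to $\sum_t\mathbb E|\delta_t|_t$.

Finally, $\lceil T/n\rceil\le C\sqrt{TA}$. Adding the three bounds proves the claim. ∎
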